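# The Cost of One Natural Parameter: Tight Lower Bounds for Learning Bounded Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed to learn the norm-bounded exponential families of Shah, Shah and Wornell. For $k$ parameters, accuracy $\alpha$ and minimum eigenvalue $\lambda$, their guarantee uses $O(k^2\log k/(\lambda^2\alpha^4))$ samples, whereas the Cramér–Rao bound suggests $1/(\lambda\alpha^2)$ for a single parameter. We show that a single parameter can require $\kappa^2/(\lambda\alpha^2)$ samples, where $\kappa$ is the type 2 constant of the dual norm. In one family it requires $k^{1-o(1)}/(\lambda\alpha^2)$, nearly as many as all the parameters together.

We match these bounds with a polynomial-time estimator that works for every norm. It reads the parameter off the *optimal values* of two reweighted copies of the original loss. In contrast, the *minimizer* of that loss and the constrained maximum likelihood estimator can both need $\log k/(\lambda^2\alpha^4)$ samples where $\log k/(\lambda\alpha^2)$ suffice. We also determine, up to constants, the worst-case cost of learning a whole sparse or low-rank parameter.

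## 1 Introduction

This paper concerns the limits of learning an exponential family on a bounded set $\mathcal X$. The densities have the form
$$f(x;\Theta)\propto\exp\big(\langle\Theta,\Phi(x)\rangle\big),\tag{1}$$
where the natural statistic $\Phi:\mathcal X\to\mathbb R^{k_1\times k_2}$ is known and the natural parameter $\Theta$ has $k=k_1k_2$ unknown entries. Let $\mathcal U$ be the uniform distribution on $\mathcal X$, and let $\varphi=\Phi-\mathbb E_{\mathcal U}\Phi$.

Shah, Shah and Wornell [1] assume that some norm of $\Theta$ and the dual norm of $\varphi$ are bounded. They avoid the partition function by minimizing
$$\mathcal L_n(\Theta)=\frac1n\sum_{t=1}^n\exp\big(-\langle\Theta,\varphi(x^{(t)})\rangle\big)\tag{2}$$
over the norm ball. If the second moment matrix of $\varphi$ has minimum eigenvalue $\lambda$, they obtain Frobenius error $\alpha$ from $O(k^2\log k/(\lambda^2\alpha^4))$ samples.

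They leave three matters open. First, they suggest that $\alpha^{-4}$ is inherent in (2), and ask how a lower bound would depend on $\alpha$. Second, they observe that no $O(\log k)$ guarantee is known under a global constraint such as low rank. Third, their estimator does not reach the Cramér–Rao bound. We settle the first two matters and identify a purely statistical obstacle to the third.

### 1.1 Contributions

Our results fall into four groups, summarized in Table 1.

**1. Lower bounds for one parameter.** For every norm that is a monotone function of the $\ell_1$ norms of the rows, one entry can require $\kappa^2/(\lambda\alpha^2)$ samples (Theorem 4.1). For a Boolean Markov random field with bounded energy, one external field can require $k^{1-o(1)}/(\lambda\alpha^2)$ samples (Theorem 4.2). Both bounds hold for all estimators, whatever their running time.

**2. A matching estimator.** For every norm and every family, $O(\kappa^2/(\lambda\alpha^2))$ samples suffice for any entry (Theorem 4.3). The estimator solves two convex programs. It needs no exact sparsity, no tail condition beyond the assumptions of [1], and no minimum sample size.

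**3. An example on which minimizers fail.** The estimator of [1] can need $\log k/(\lambda^2\alpha^4)$ samples for one entry, and so can the constrained maximum likelihood estimator (MLE) (Theorem 4.4). Thus the dependence on $\lambda$ and $\alpha$ in [1] is exact for that estimator, and it exceeds the optimum by a factor $1/(\lambda\alpha^2)$.

**4. The whole parameter.** At moderate accuracy, the rate $\alpha^{-4}$ is necessary in *every* sparse or low-rank family. Every low-rank family needs $\Omega(k)$ samples. We give matching upper bounds (Theorem 4.5).

| Target | Constraint | Worst-case sample complexity | In polynomial time |
|---|---|---|---|
| One entry | Sparse | $\log k/(\lambda\alpha^2)$ | Same |
| One entry | Any row-wise $\ell_1$ norm | $\kappa^2/(\lambda\alpha^2)$ | Same |
| One entry | Worst norm | $k^{1-o(1)}/(\lambda\alpha^2)$ | $k/(\lambda\alpha^2)$ |
| Whole parameter | Sparse | $\log(ek\alpha^2)/(\lambda\alpha^4)$ | $\log k/(\lambda\alpha^4)$ |
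| Whole parameter | Low rank, $k_1\le k_2$ | $k_2/(\lambda\alpha^4)$ | $k_2\log k/(\lambda\alpha^4)$ |

*Table 1: Rates up to constants, for constant radius and in the ranges given in Section 4.*

### 1.2 Related Works

We review the closest earlier results and the ideas that we borrow.

**Learning exponential families.** The loss (2) descends from interaction screening [2] and has recently been applied to mixtures [3]. The later version [4] of [1] obtains $\mathrm{poly}(k)/\alpha^2$ samples, and $O(\log k/\alpha^2)$ for node-wise-sparse Markov random fields. For the $\ell_1$-regularized MLE, the Kullback–Leibler guarantee of Dudík, Phillips and Schapire [5] gives $O(\log k/(\lambda^2\alpha^4))$ samples in our setting. Kakade et al. [6] obtain faster rates under exact sparsity.

**Linear models.** The exponent $\alpha^{-4}$ is classical for linear models over $\ell_1$ and nuclear balls [7, 8, 9], and our lower bound for the whole parameter uses the same kind of priors. The closest work is that of Pathak and Ma [10]. For Gaussian linear regression with $n\ge k$, they show that the Lasso depends suboptimally on the smallest eigenvalue, while thresholded least squares is optimal. See [11] for related bounds on prediction error. Theorems 4.4 and 4.5 are counterparts of the results of [10] in a nonlinear model. They allow $n\ll k$, where there is no unconstrained estimate to threshold.

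**Estimating one coordinate.** Our estimator uses the same inverse covariance direction as debiasing methods [12, 13]. In a nonlinear model those methods leave a second-order remainder, which is usually controlled by sparsity and smoothness conditions; see van de Geer [14] for exponential families. Our estimator has no such remainder. The hidden sparse nuisance in Theorem 4.1 follows the lower bounds of Cai and Guo [15] for linear regression. Theorem 4.2 uses the moment matching method developed for support size and entropy [16, 17].

**Variational methods.** The weighted loss of Section 3 is a surrogate likelihood in the sense of Jeon and Lin [18]. Nguyen, Wainwright and Jordan [19] estimate a divergence by the optimal value of a convex program. Our observation is that each natural parameter is a difference of two such values. The dual weights in Appendix G are akin to entropy balancing [20].

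### 1.3 Useful notations and outline

**Notations.** We identify matrices with vectors in $\mathbb R^k$ when convenient and assume $k\ge2$. The Frobenius, spectral, nuclear, maximum and entrywise $\ell_1$ norms are $\|\cdot\|_{\mathrm F}$, $\|\cdot\|$, $\|\cdot\|_\star$, $\|\cdot\|_{\max}$ and $\|\cdot\|_{1,1}$. We write $[s]=\{1,\dots,s\}$ and $z_+=\max(z,0)$. Positive constants $c,C$ depend only on the quantity $b$ defined below and may change between occurrences.

**Outline.** Section 2 sets up the model, Section 3 gives the estimator, and Section 4 states the results. Section 5 discusses what remains open. All proofs are in the Appendix.

## 2 Problem Formulation

We work under the assumptions of [1].

**Assumption 2.1 (Bounded parameter).** The true parameter $\Theta^*$ lies in $\Lambda=\{\Theta:\mathcal R(\Theta)\le r\}$ for a known norm $\mathcal R$.

**Assumption 2.2 (Bounded statistic).** For all $x$, we have $\mathcal R^*(\varphi(x))\le d$ and $\|\varphi(x)\|_{\max}\le\phi_{\max}$, where $\mathcal R^*$ is the dual norm.

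**Assumption 2.3 (Positive eigenvalue).** The $k\times k$ covariance matrix $\Sigma$ of $\varphi$ under $\mathcal U$ has minimum eigenvalue $\lambda>0$.

As in [1], we treat $b=rd$ as a constant. The tensor parameters of [1] are covered by the norm $\max_i\mathcal R_i(\Theta^{(i)})/r_i$, for which $b=\sum_i r_id_i$.

**The log-density.** The density of the data with respect to $\mathcal U$ is $e^{h^*}$, where
$$h^*\in\mathcal H:=\{\langle\Theta,\varphi\rangle-a:\ \Theta\in\Lambda,\ 0\le a\le b\}.$$
Indeed, the log-normalizer $a$ is nonnegative by Jensen's inequality and is at most $b$. Every $h\in\mathcal H$ satisfies $-2b\le h\le b$. Hence both the Fisher information and the second moment matrix used in [1] lie between $e^{-2b}\Sigma$ and $e^b\Sigma$. In particular, the Cramér–Rao variance of any entry is at most $e^{2b}/(\lambda n)$.

**Definition 2.1 (Type 2 constant).** Let $\kappa\ge1$ be the least number such that
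$$\mathbb E\,\mathcal R^*\Big(\sum_t\varepsilon_tM_t\Big)\le\kappa\Big(\sum_t\mathcal R^*(M_t)^2\Big)^{1/2}$$
for all finite sequences of matrices $M_t$, where the $\varepsilon_t$ are independent uniform signs.

**Goal.** Given $n$ independent samples, achieve error at most $\alpha$ with probability at least $2/3$ for every $\Theta^*\in\Lambda$. The estimator knows $\Phi$, $\mathcal X$ and $\Lambda$. Let $n_{\rm one}(\alpha)$ be the least $n$ for which this is possible for each entry separately. Let $n_{\rm all}(\alpha)$ be the least $n$ for which it is possible in Frobenius norm.

Our hard families are described on finite probability spaces. Each can be realized on $\mathcal X=[0,1]$ with a piecewise constant statistic.

### 2.1 Examples

**Sparse and low-rank parameters.** Following [1], these terms mean $\mathcal R=\|\cdot\|_{1,1}$ and $\mathcal R=\|\cdot\|_\star$. In both cases $\kappa^2\le2\log(2k)$ (Appendix A).

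**Row-wise $\ell_1$ norms.** Let $N$ be a norm on $\mathbb R^{k_1}$ that is invariant under changes of sign and has $N(e_i)=1$ for all $i$. Let $\mathcal R(\Theta)$ be $N$ applied to the vector of $\ell_1$ norms of the rows of $\Theta$. Define
$$\mu=\sup N^*\Big(\sqrt{\mathbb EA_1^2},\dots,\sqrt{\mathbb EA_{k_1}^2}\Big)\ge1,$$
where the supremum is over finitely supported random vectors $A\ge0$ with $N^*(A)\le1$. Appendix C shows that $\kappa^2\le2\mu^2\log(2k)$.

The sparse constraint is the case $k_1=1$. The operator $\infty$-norm is the case $N=\ell_\infty$, for which $\mu^2=k_1$.

**Arbitrary norms.** John's theorem gives $\kappa^2\le k$ for every norm.

## 3 Algorithm

The estimator rests on two identities.

**A parameter as an integral.** To estimate $\langle V,\Theta^*\rangle$ for a given $V\ne0$, put
$$g(x)=V^\top\Sigma^{-1}\varphi(x),\qquad\sigma_V^2=\mathbb E_{\mathcal U}g^2=V^\top\Sigma^{-1}V\le\|V\|_{\mathrm F}^2/\lambda.$$
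Since $\mathbb E_{\mathcal U}g=0$, we have
$$\langle V,\Theta^*\rangle=\mathbb E_{\mathcal U}[gh^*].\tag{3}$$

**An integral as an optimal value.** For a weight function $w\ge0$, define
$$L_n^w(h)=\frac1n\sum_{t=1}^nw(x^{(t)})e^{-h(x^{(t)})}+\mathbb E_{\mathcal U}[w(h-1)].\tag{4}$$
This is convex in $(\Theta,a)$. For $w=1$ it equals $e^a\mathcal L_n(\Theta)-a-1$. Its expectation is $\mathbb E_{\mathcal U}[w(e^{h^*-h}+h-1)]$, whose minimum value over $\mathcal H$ is $\mathbb E_{\mathcal U}[wh^*]$.

We apply the second identity to the positive and negative parts of $g$. We clip both parts because $g$ may have heavy tails.

> **Algorithm 1: Difference of optimal values**
>
> **Input:** samples, a direction $V$, and $\delta\in(0,1)$.
>
> 1. Set $\ell=\log(2/\delta)$ and $\tau=e^{-b}\sigma_V\sqrt{n/\ell}$.
> 2. Set $w_\pm=\min\{(\pm g)_+,\tau\}$.
>
> **Output:** $\hat\psi(V)=\min_{h\in\mathcal H}L_n^{w_+}(h)-\min_{h\in\mathcal H}L_n^{w_-}(h)$.

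**Lemma 3.1.** *Suppose that sampling from $\mathcal U$, evaluating $\Phi$ and projecting onto $\Lambda$ take polynomial time, and let $\|V\|_{\mathrm F}=1$. Then $\hat\psi(V)$ can be computed to within $\epsilon$, with probability $1-\delta$, in time polynomial in $n,k,\phi_{\max},1/\lambda,1/\epsilon$ and $\ell$.*

The proof is in Appendix B. All our running time claims assume the hypotheses of this lemma.

## 4 Analysis and Main results

We begin with the lower bounds for one parameter and the matching guarantee. We then turn to the estimator of [1] and to the whole parameter.

**1. Lower bounds for one parameter.**

**Theorem 4.1.** *Let $\mathcal R$ be any row-wise $\ell_1$ norm. Let $0<\alpha\le1/6$, $0<\lambda\le(144k_1)^{-2}$ and $k_2\ge(2k_1/\alpha)^4$. There is a family with $r=d=2$, $\phi_{\max}=1$ and minimum eigenvalue $\lambda$ for which*
$$n_{\rm one}(\alpha)\ge\frac{c\mu^2\log k}{\lambda\alpha^2}\ge\frac{c\kappa^2}{4\lambda\alpha^2}.$$

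The proof is in Appendix C and has two steps. (a) We hide many small coefficients in the rows, with sizes dictated by the norm. (b) We cancel their second-order effect exactly by shifting the entry of interest.

The next result shows that the loss over the Cramér–Rao bound can be almost as large as the number of parameters.

**Theorem 4.2.** *Let $0<\alpha\le e^{-6}$ and $0<\lambda\le1/4$, and let $k\ge\alpha^{-2}$ be a power of two. There are a norm and a family with $r=d=2$, $\phi_{\max}=1$ and $\lambda I\preceq\Sigma\preceq2\lambda I$ for which*
$$n_{\rm one}(\alpha)\ge\frac1{8\lambda}\,k^{1-3/\log(1/\alpha)}.$$
*For $\alpha=e^{-\sqrt{\log k}}$, the right side equals $ke^{-5\sqrt{\log k}}/(8\lambda\alpha^2)$.*

The proof, in Appendix D, constructs two priors that give the same likelihood unless many samples fall in the same small cell.

**2. A matching finite sample guarantee.**

**Theorem 4.3.** *Let Assumptions 2.1–2.3 hold. For every $V\neq0$, $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
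$$\big|\hat\psi(V)-\langle V,\Theta^*\rangle\big|\le C_0(1+b)e^b\,\sigma_V\,\frac{\kappa+\sqrt{\log(2/\delta)}}{\sqrt n},$$
*where $C_0$ is an absolute constant. In particular, $n_{\rm one}(\alpha)\le\lceil C\kappa^2/(\lambda\alpha^2)\rceil$.*

The proof is in Appendix E. By convexity, the error in each optimal value is controlled by the loss and its gradient at the true parameter. No curvature bound is needed.

Thus Theorem 4.1 is sharp up to a constant, and Theorem 4.2 is sharp up to $k^{o(1)}$ at the stated value of $\alpha$. By a union bound, $O(\log k/(\lambda\alpha^2))$ samples give accuracy $\alpha$ in all entries of a sparse or low-rank parameter at once.

**3. Comparison with the minimizer of (2) and with the MLE.**

**Theorem 4.4.** *There are absolute constants $c,C>0$ with the following property. Let $0<\alpha,\lambda\le c$ and $k\ge(\lambda\alpha^2)^{-5}$. There are a family with $\|\varphi\|_{\max}\le2$, $\Sigma\succeq\lambda I$ and $\Sigma_{ii}=1$ for all $i$, and a parameter with $\|\Theta^*\|_{1,1}=1$, such that whenever*
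$$\frac{C\log k}{\alpha^2}\le n\le\frac{c\log k}{\lambda^2\alpha^4},$$
*the following holds with probability at least $0.9$. For every $r\in[1,2]$, every minimizer of (2) and every maximizer of the likelihood over $\{\|\Theta\|_{1,1}\le r\}$ has error greater than $\alpha$ in the first entry.*

The proof is in Appendix F. (a) Both estimators spend their $\ell_1$ budget fitting noise. (b) To save budget, they replace many small true coefficients by one spurious coefficient.

The theorem covers the exact radius $r=1$. All the statistics have unit variance under $\mathcal U$, so the failure is not caused by unequal scaling.

**4. The whole parameter.** Let $k_1\le k_2$, $0<\alpha\le r/4$ and $s_0=\lfloor r^2/(16\alpha^2)\rfloor$. Define
$$\begin{array}{lll}\text{sparse case:}&s=\min(s_0,k),&H=s\log(ek/s),\\ \text{low-rank case:}&s=\min(s_0,k_1),&H=sk_2.\end{array}$$
Let $\bar\lambda=\operatorname{tr}(\Sigma)/k$ be the average eigenvalue.

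**Theorem 4.5.** *Every sparse or low-rank family satisfying Assumptions 2.1–2.3 has*
$$\frac{cH}{\bar\lambda\alpha^2}\le n_{\rm all}(\alpha)\le\Big\lceil\frac{CH}{\lambda\alpha^2}\Big\rceil.$$
*Polynomial-time estimators achieve Frobenius error $\alpha$ with probability $2/3$ once $n\ge Cr^2\log k/(\lambda\alpha^4)$ in the sparse case, and once $n\ge Cr^2k_2\log k/(\lambda\alpha^4)$ in the low-rank case.*

The proof is in Appendix G. We record three consequences.

First, up to the logarithm in $H$, the cost grows as $\alpha^{-4}$ until $\alpha$ falls to about $r/\sqrt k$ (sparse) or $r/\sqrt{k_1}$ (low rank). It grows as $\alpha^{-2}$ afterwards. This explains how the exponents of [1] and [4] fit together.

Second, a low-rank family has $\|\varphi\|_{\mathrm F}^2\le k_1d^2$, so $\bar\lambda\le d^2/k_2$. Hence $n_{\rm all}(\alpha)\ge ck_2^2\ge ck$, and no such family can be learned from $O(\log k)$ samples.

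Third, the two bounds agree when $\Sigma=\lambda I$, and such a family exists for every feasible $\lambda$. In the sparse case, take independent signs times $\sqrt\lambda$. In the low-rank case, place independent signs times $\sqrt{\lambda k_2}$ at the positions $(i,\,i+J\bmod k_2)$, with $J$ uniform, and zeros elsewhere.

For a concrete comparison, take the low-rank family $\varphi(x,y)=xy^\top/m$ on $[-1,1]^{2m}$ with $r=1$ and $m^{-1/2}\le\alpha\le1/4$. Here $\Sigma=I/(9m^2)$. The true sample complexity is of order $m^3/\alpha^4$, while the bound of [1] is of order $m^8\log m/\alpha^4$.

## 5 Conclusion, Remarks, Limitations, Future Work

**Conclusion.** The guarantee of [1] improves to $\kappa^2/(\lambda\alpha^2)$ samples per parameter, and in general no further. The minimizer of the loss does not attain this rate, but the optimal values of its reweighted copies do.

**Asymptotic efficiency.** Theorems 4.1 and 4.2 allow $\lambda$ to be arbitrarily small while $k$ stays fixed. The gap from the Cramér–Rao bound therefore occurs at arbitrarily large sample sizes, and no estimator is efficient uniformly over the class. This does not decide the efficiency question of [1] for a fixed family.

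**Limitations and Future Work.** We prove that $\kappa^2$ is the exact factor only for row-wise $\ell_1$ norms with long rows. We do not claim this for every norm. For the worst norm, a gap of $e^{O(\sqrt{\log k})}$ remains. Our polynomial-time low-rank estimator loses a factor $\log k$. Finally, our lower bounds do not track the dependence on $b$.

# Appendix

**Organization.** Appendix A states the inequalities that we cite. Appendix B proves Lemma 3.1. Appendices C–G prove Theorems 4.1–4.5 in order. Symbols introduced in a proof are local to it.

## A Concentration inequalities

Besides the usual symmetrization and contraction inequalities [23], we use the following facts.

**Fact A.1 ([21]).** Consider a separable class of mean-zero functions $f$ with $|f|\le M$ and $\mathbb Ef^2\le v$. For i.i.d. samples, $S=\sup_f|n^{-1}\sum_tf(x^{(t)})|$ satisfies
$$S\le2\mathbb ES+\sqrt{2v\ell/n}+2M\ell/n$$
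with probability at least $1-e^{-\ell}$.

**Fact A.2 ([22, Theorem 6.1.1]).** Let $X_t$ be i.i.d. copies of a random $d_1\times d_2$ matrix $X$ with $\|X\|\le M$ and $\|\mathbb EXX^\top\|,\|\mathbb EX^\top X\|\le v$. With $\ell=\log(d_1+d_2)$,
$$\mathbb E\Big\|\frac1n\sum_tX_t-\mathbb EX\Big\|\le\sqrt{2v\ell/n}+M\ell/n.$$

**Fact A.3.** If each of $Y_1,\dots,Y_k$ is a weighted sum of independent uniform signs with variance at most $1$, then $\mathbb E\max_j|Y_j|\le\sqrt{2\log(2k)}$. For $k_1\times k_2$ matrices, [22, Theorem 4.1.1] gives
$$\mathbb E\Big\|\sum_t\varepsilon_tM_t\Big\|\le\Big(2\log(k_1+k_2)\sum_t\|M_t\|^2\Big)^{1/2}.$$
Hence $\kappa^2\le2\log(2k)$ in the sparse and low-rank cases.

## B Proof of Lemma 3.1

Every $\Theta\in\Lambda$ satisfies $\lambda\|\Theta\|_{\mathrm F}^2\le\mathbb E_{\mathcal U}\langle\Theta,\varphi\rangle^2\le b^2$. Also $|g|\le\sqrt k\,\phi_{\max}/\lambda$. So each program minimizes a convex function with polynomially bounded gradient over a set of polynomially bounded diameter. The projected gradient method finds its value to any inverse-polynomial accuracy in polynomial time.

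The programs involve the integrals $\mathbb E_{\mathcal U}\Phi$, $\Sigma$, $\mathbb E_{\mathcal U}w_\pm$ and $\mathbb E_{\mathcal U}[w_\pm\varphi]$. Their integrands have polynomially bounded range. We estimate them in this order from fresh uniform points. By Hoeffding's inequality, polynomially many points give any inverse-polynomial accuracy.

Inversion is $4/\lambda^2$-Lipschitz on matrices that dominate $\lambda I/2$, clipping is $1$-Lipschitz, and $\sigma_V^2\ge1/(k\phi_{\max}^2)$. The integration errors therefore change each objective, uniformly on its domain, by at most a polynomial multiple of their size. The same bound holds for the optimal values. ∎

## C Proof of Theorem 4.1

The norms $N$ and $N^*$ are monotone in the absolute values of the coordinates, and both lie between $\ell_\infty$ and $\ell_1$. The norm $\mathcal R^*$ applies $N^*$ to the $\ell_\infty$ norms of the rows.

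### C.1 The type 2 constant

Given nonzero matrices $M_t$, let $a_{ti}$ be the $\ell_\infty$ norm of row $i$ of $M_t$, and let $q_i=(\sum_ta_{ti}^2)^{1/2}$. Then
$$\mathbb E\,\mathcal R^*\Big(\sum_t\varepsilon_tM_t\Big)\overset{(a)}\le\sqrt{2\log(2k)}\,N^*(q)\overset{(b)}\le\sqrt{2\log(2k)}\,\mu\Big(\sum_tN^*(a_t)^2\Big)^{1/2}.$$
For (a), apply Fact A.3 after dividing each nonzero row $i$ by $q_i$. For (b), use the definition of $\mu$ with $A=a_t/N^*(a_t)$, where $t$ is drawn with probability proportional to $N^*(a_t)^2$. Thus $\kappa^2\le2\mu^2\log(2k)\le4\mu^2\log k$.

### C.2 The family

Take a random vector that attains at least half of the supremum defining $\mu$. With probability $1/2$, replace it by a uniformly random basis vector. Call the result $A$, and put $v_i=\mathbb EA_i^2$. Then
$$\frac1{2k_1}\le v_i\le1,\qquad m:=N^*(\sqrt{v_1},\dots,\sqrt{v_{k_1}})\ge\frac\mu3\ge\frac13.$$
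Choose $\rho\ge0$ with $N(\rho)\le1$ and $\sum_i\rho_i\sqrt{v_i}=m$. Define
$$\beta=\frac\alpha{k_1},\qquad\eta_i=\frac\beta{\sqrt{v_i}},\qquad s_i=\Big\lfloor\frac{\rho_i}{\eta_i}\Big\rfloor,\qquad F(A)=\sum_is_i\log\cosh(\eta_iA_i).$$
Since $A_i\le1$ and $\sum_i\rho_iA_i\le1$,
$$\sum_is_i\eta_i^2A_i^2\le\max_i\eta_i\le\alpha\sqrt{2/k_1}\le1.\tag{5}$$
The inequalities $z^2/4\le\log\cosh z\le z^2/2$ for $|z|\le1$ now give
$$0\le F\le\frac\alpha{\sqrt{2k_1}},\qquad\mathbb EF\ge\frac{\beta^2}4\sum_is_i\ge\frac\beta4(m-\beta k_1)\ge\frac{\beta m}8.\tag{6}$$

A sample is a triple $(B,A,Z)$ whose components are independent under $\mathcal U$. Here $B$ is Bernoulli with mean $p\le1/2$, and $Z$ is a $k_1\times k_2$ matrix of independent uniform signs. The statistics are
$$\Phi_{11}=\frac{BF(A)}{3\alpha},\qquad\Phi_{ij}=BA_iZ_{ij}\quad\text{for }(i,j)\ne(1,1).$$
They satisfy $\|\varphi\|_{\max}\le1$ and $\mathcal R^*(\varphi)\le2$. The matrix $\Sigma$ is diagonal, with entries $pv_i$ and $\operatorname{Var}_{\mathcal U}\Phi_{11}$. By (6),
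$$\frac p2\Big(\frac m{24k_1}\Big)^2\le\operatorname{Var}_{\mathcal U}\Phi_{11}\le\frac p{18k_1}\le p\min_iv_i.$$
At $p=1/2$ the left side is at least $(144k_1)^{-2}$. By continuity we can choose $p$ with $\operatorname{Var}_{\mathcal U}\Phi_{11}=\lambda$. This is then the minimum eigenvalue, and
$$p\beta^2\le1152\,\lambda\alpha^2/m^2.\tag{7}$$

### C.3 Indistinguishable parameters

We have $s_i\le k_1/\alpha$. In row $i$, fix $s_i$ disjoint blocks among the columns $2,\dots,k_2$, each of size
$$L=\lfloor(k_2-1)\alpha/k_1\rfloor\ge k_2\alpha/(2k_1).$$
Form a random set $S$ by choosing one position from each block, independently and uniformly. Let $\Theta_S$ equal $\eta_i$ at each $(i,j)\in S$, equal $-3\alpha$ at $(1,1)$, and vanish elsewhere. Then $\mathcal R(\Theta_S)\le1+3\alpha\le2$. By the choice of $F$,
$$f_S:=e^{\langle\Theta_S,\Phi\rangle}=\prod_{(i,j)\in S}\big(1+BZ_{ij}\tanh(\eta_iA_i)\big).$$
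This function has mean $1$ under $\mathcal U$, so it is the density at $\Theta_S$. For two such sets,
$$\mathbb E_{\mathcal U}[f_Sf_{S'}]=1-p+p\,\mathbb E\prod_{(i,j)\in S\cap S'}\big(1+\tanh^2(\eta_iA_i)\big)\overset{(a)}\le1+2p\beta^2|S\cap S'|,$$
where (a) uses (5), the bound $e^z\le1+2z$ on $[0,1]$, and $\eta_i^2v_i=\beta^2$.

For independent $S$ and $S'$, the overlap is binomial with at most $k_1^2/\alpha$ trials and success probability $1/L$. Let $Q$ be the law of $n$ samples, averaged over $S$. If $2np\beta^2\le\frac14\log k_2$, then
$$1+\chi^2(Q\,\|\,\mathcal U^{\otimes n})\le\mathbb Ee^{2np\beta^2|S\cap S'|}\le\exp\Big(\frac{k_1^2k_2^{1/4}}{\alpha L}\Big)\le\exp\Big(\frac{2k_1^3}{\alpha^2k_2^{3/4}}\Big)\le e^{1/24}.$$
The total variation distance between $Q$ and $\mathcal U^{\otimes n}$ is then below $1/3$.

The $(1,1)$ entry is $-3\alpha$ under $Q$ and $0$ under $\mathcal U^{\otimes n}$. A successful estimator would force the distance to be at least $1/3$. Hence $n_{\rm one}(\alpha)>\log k_2/(8p\beta^2)$. The theorem follows from (7), $m\ge\mu/3$ and $k_2\ge\sqrt k$. ∎

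## D Proof of Theorem 4.2

**The family.** Write $k=2^l$, and choose $p\le1/2$ with $p(1-p)=\lambda$, so that $p\le2\lambda$. Under $\mathcal U$, let $B$ be Bernoulli with mean $p$, and let $z$ be independent and uniform on $\{\pm1\}^l$. For $S\subseteq[l]$, put
$$\chi_S(z)=\prod_{i\in S}z_i,\qquad\Phi_S=B\chi_S(z),\qquad\mathcal R(\Theta)=\max_z\Big|\sum_S\Theta_S\chi_S(z)\Big|.$$
Then $\|\varphi\|_{\max}\le1$ and $\mathcal R^*(\varphi)\le2$. The matrix $\Sigma$ is diagonal, with entry $\lambda$ for $S=\emptyset$ and $p$ otherwise.

Call $(z_3,\dots,z_l)$ the *cell* of $z$. There are $m=k/4$ cells. Given an angle $\omega_i$ for each cell $i$, define $\Theta$ by
$$\sum_S\Theta_S\chi_S(z)=\log\Big(1+\tfrac45\mathbf 1\{z_1=1\}\,z_2\cos\omega_i\Big)\quad\text{for }z\text{ in cell }i.$$
Then $\mathcal R(\Theta)\le\log5<2$, and $e^{\langle\Theta,\Phi\rangle}$ is already normalized. The pair formed by $B$ and the cell has the same law as under $\mathcal U$. The entry of interest is
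$$\Theta_{\{1\}}=\frac1{4m}\sum_{i=1}^m\log\Big(1-\tfrac{16}{25}\cos^2\omega_i\Big).$$

**Two priors.** Let $D=\lfloor\frac13\log(1/\alpha)\rfloor\ge2$ and $\Delta=4^{-D}/(4D)$. Since $12D4^D\le e^{3D}\le1/\alpha$, we have $\Delta\ge3\alpha$. Under the prior $\pi_\pm$, draw the angles independently from the density $(1\pm\cos2D\omega)/(2\pi)$ on $[0,2\pi]$. We have
$$\log\Big(1-\tfrac{16}{25}\cos^2\omega\Big)=\log\Big(\tfrac{16}{25}\big|1-\tfrac14e^{2\mathrm i\omega}\big|^2\Big)=\log\tfrac{16}{25}-2\sum_{j\ge1}\frac{4^{-j}}j\cos2j\omega.$$
So $\Theta_{\{1\}}$ has mean $\frac14\log\frac{16}{25}\mp\Delta$ under $\pi_\pm$.

This entry is an average of $m$ independent variables, each in an interval of length less than $0.26$. By Chebyshev's inequality, it is more than $\Delta/2$ from its mean with probability at most
$$0.26^2/(m\Delta^2)<1/12,$$
because $m\Delta^2\ge9/4$. Comparing a successful estimator with $\frac14\log\frac{16}{25}$ therefore identifies either prior with probability at least $2/3-1/12$. The two laws of the data must then be at total variation distance at least $1/6$.

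**The distance between the laws.** The likelihood factors over cells. If cell $i$ contains fewer than $2D$ samples with $B=1$, its factor is a trigonometric polynomial in $\omega_i$ of degree less than $2D$. That factor has the same mean under both priors.

The two laws therefore agree outside the event that some cell contains at least $2D$ such samples. Their distance is at most
$$m\binom n{2D}\Big(\frac pm\Big)^{2D}\le\frac m{24}\Big(\frac{np}m\Big)^{2D}.$$
Hence a successful estimator needs $np>m^{1-1/(2D)}$. Substituting $p\le2\lambda$, $m=k/4$ and $1/(2D)\le3/\log(1/\alpha)$ completes the proof. ∎

## E Proof of Theorem 4.3

For a function $f$, define
$$\nu(f)=\frac1n\sum_te^{-h^*(x^{(t)})}f(x^{(t)})-\mathbb E_{\mathcal U}f.$$
The data have density $e^{h^*}\ge e^{-2b}$, so
$$\mathbb E\nu(f)=0,\qquad\mathbb E\big[(e^{-h^*}f)^2\big]\le e^{2b}\,\mathbb E_{\mathcal U}f^2.\tag{8}$$
Let $w$ be either $w_+$ or $w_-$. Then $0\le w\le\tau$ and $\mathbb E_{\mathcal U}w^2\le\sigma_V^2$.

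**The optimal value.** At the truth, $L_n^w(h^*)=\mathbb E_{\mathcal U}[wh^*]+\nu(w)$. For any $h\in\mathcal H$, the tangent inequality $e^{-h}\ge e^{-h^*}(1+h^*-h)$ gives
$$L_n^w(h)\ge\mathbb E_{\mathcal U}[wh^*]+\nu\big(w(1+h^*-h)\big).$$
Therefore
$$\Big|\min_{\mathcal H}L_n^w-\mathbb E_{\mathcal U}[wh^*]\Big|\le S:=\sup_{h\in\mathcal H}\big|\nu\big(w(1+h^*-h)\big)\big|.\tag{9}$$

**Concentration.** Writing $1+h^*-h=(1+a-a^*)+\langle\Theta^*-\Theta,\varphi\rangle$, we obtain
$$\mathbb ES\overset{(a)}\le(1+b)\,\mathbb E|\nu(w)|+2r\,\mathbb E\,\mathcal R^*\big(\nu(w\varphi)\big)\overset{(b)}\le(1+b+4b\kappa)\frac{e^b\sigma_V}{\sqrt n}.$$
Here (a) uses the definition of the dual norm. Step (b) uses symmetrization, Definition 2.1, Jensen's inequality and (8).

Since $|1+h^*-h|\le1+3b$, Fact A.1 applies with
$$M=2(1+3b)e^{2b}\tau,\qquad v=(1+3b)^2e^{2b}\sigma_V^2.$$
With our choice of $\tau$, it shows that $S$ is at most an absolute constant times $(1+b)e^b\sigma_V(\kappa+\sqrt\ell)/\sqrt n$, with probability at least $1-\delta/2$.

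**Clipping.** We have $|g-(w_+-w_-)|\le g^2/\tau$ and $|h^*|\le2b$. By (3),
$$\big|\mathbb E_{\mathcal U}[(w_+-w_-)h^*]-\langle V,\Theta^*\rangle\big|\le2b\sigma_V^2/\tau=2be^b\sigma_V\sqrt{\ell/n}.$$
Adding this bound to (9) for the two weights proves the theorem. ∎

## F Proof of Theorem 4.4

### F.1 The family

Choose an even integer $s$ with $1/(8\alpha^2)\le s\le1/(4\alpha^2)$. Put
$$\gamma=s^{-1/2},\qquad\beta=\sqrt{3\lambda},\qquad\rho=\sqrt{1-\gamma^2-\beta^2},\qquad K=k-s-1.$$
For small $c$, we have $2\alpha\le\gamma\le1/4$, $\rho\ge1/2$ and $K\ge k/2$.

A sample consists of the spins $u,v,y_1,\dots,y_s,z_1,\dots,z_K\in\{\pm1\}$. The statistics are
$$\varphi_0=u,\qquad\varphi_j=(-1)^j\rho v+\gamma u+\beta y_j\quad(j\in[s]),\qquad\varphi_{s+l}=z_l\quad(l\in[K]).$$
Each has unit variance under $\mathcal U$ and absolute value at most $2$.

For a parameter $\theta$ and a spin $\xi$, let $q_\xi(\theta)$ be the coefficient of $\xi$ in $\langle\theta,\varphi\rangle$. Since $q_u=\theta_0+\gamma\sum_{j\in[s]}\theta_j$, we have $\theta_0^2\le2q_u^2+2\sum_{j\in[s]}\theta_j^2$. Hence
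$$\theta^\top\Sigma\theta\ge q_u^2+3\lambda\sum_{j\in[s]}\theta_j^2+\sum_l\theta_{s+l}^2\ge\lambda\|\theta\|_2^2.$$

Take $\theta^*_j=1/s$ for $j\in[s]$, and let all other entries be zero. The spins are then independent, with
$$q_u^*=\gamma,\qquad q_{y_j}^*=\beta/s,\qquad q_v^*=q_{z_l}^*=0.$$
Put $\epsilon=\sqrt{\log k/n}$. For small $c$, the hypotheses ensure that $k$ is large and that
$$\lambda\alpha^2/\sqrt c\le\epsilon\le\alpha/\sqrt C,\qquad\log k\le n\le\sqrt k.\tag{10}$$

### F.2 The gradients

The negative gradient of either objective has entries $\Gamma_\theta(\varphi_i)$, where $\Gamma_\theta$ is a linear functional:
$$\Gamma_\theta(f)=\frac1n\sum_tf(x^{(t)})e^{-\langle\theta,\varphi(x^{(t)})\rangle}\ \text{ for (2)},\qquad\Gamma_\theta(f)=\frac1n\sum_tf(x^{(t)})-\mathbb E_\theta f\ \text{ for the MLE}.$$

**Lemma F.1.** *There are absolute constants $c_1,C_1>0$ such that, with probability at least $0.9$, both functionals satisfy the following for all $\|\theta\|_1\le2$.*

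*(i) For each spin $\xi$, we have $\Gamma_\theta(\xi)=\omega_\xi\,(q_\xi^*-q_\xi(\theta))+e_\xi$ for some $\omega_\xi\in[1/C_1,C_1]$ and $|e_\xi|\le C_1\epsilon$.*

*(ii) We have $\max_l|\Gamma_\theta(z_l)|\ge c_1\epsilon$.*

*Proof.* (i) The expectation of $\Gamma_\theta(\xi)$ is $\mathbb E[e^{-\langle\theta,\varphi\rangle}]\tanh(q_\xi^*-q_\xi)$ for (2), and $\tanh q_\xi^*-\tanh q_\xi$ for the MLE. Since $|\langle\theta,\varphi\rangle|\le4$ and $|q_\xi|\le2$, both have the form of the main term.

For (2), symmetrization, contraction and Fact A.3 bound the expected supremum over $\theta$ of the deviation by $O(\epsilon)$. The bounded differences inequality and a union bound over the $k+1$ spins give the claim with probability $0.98$. For the MLE the deviation does not depend on $\theta$, and Hoeffding's inequality gives the same conclusion.

(ii) We use a net argument of the kind in [24]. Fix $w\in[e^{-4},e^4]^n$. Split the samples into $J=\lfloor(\log k)/13\rfloor$ blocks, each of size at least $n/(2J)$.

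The sum $X$ of $w_tz_l^{(t)}$ over a block is symmetric and has $\mathbb EX^4\le3(\mathbb EX^2)^2$. By the Paley–Zygmund inequality, $X\ge e^{-4}\sqrt{n/(4J)}$ with probability at least $1/24$. The blocks are independent, so for an absolute $c_1>0$,
$$\mathbb P\Big(\frac1n\sum_tw_tz_l^{(t)}\ge2c_1\epsilon\Big)\ge24^{-J}\ge k^{-1/4}.$$
These events are independent over $l$. By Chernoff's bound, at least $k^{3/4}/4$ of them occur, except with probability $e^{-k^{3/4}/16}$.

Take a net of $[e^{-4},e^4]^n$ with $\ell_\infty$ radius $c_1\epsilon$ that contains the all-ones vector. By (10), it can be chosen with $e^{O(\sqrt k\log k)}$ points. So with probability $0.98$ the conclusion holds at every point of the net.

For (2), approximate the weights $e^{-\langle\theta,\varphi(x^{(t)})\rangle}$ by a net point to obtain (ii). For the MLE, use $w=\mathbf 1$. At most $2/(c_1\epsilon)<k^{3/4}/4$ indices have $|\theta_{s+l}|>c_1\epsilon$. So some $z_l$ has sample mean at least $2c_1\epsilon$ and $|\tanh\theta_{s+l}|\le c_1\epsilon$, which gives (ii). ∎

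### F.3 The optimizer

Work on the event of Lemma F.1, with $c$ small and $C$ large in terms of $c_1$ and $C_1$. Let $\hat\theta$ be either estimator. Write $\Gamma=\Gamma_{\hat\theta}$, $\hat q=q(\hat\theta)$ and $\eta=\max_i|\Gamma(\varphi_i)|\ge c_1\epsilon$. First-order optimality on the $\ell_1$ ball gives
$$\|\hat\theta\|_1=r,\qquad\Gamma(\varphi_i)=\eta\operatorname{sign}(\hat\theta_i)\ \text{ whenever }\hat\theta_i\ne0.\tag{11}$$

**The true coefficients are lost.** Let $T=\sum_{j\in[s]}|\hat\theta_j|$. Suppose that $\hat\theta_j\ne0$ for some $j\in[s]$, and let $\varsigma$ be its sign. Then
$$\varsigma\beta\,\Gamma(y_j)\overset{(a)}\le C_1\beta^2/s+C_1\beta\epsilon\overset{(b)}\le c_1\epsilon/2\le\eta/2.$$
Here (a) uses Lemma F.1(i) and $\hat q_{y_j}=\beta\hat\theta_j$. Step (b) uses $\beta^2/s\le24\lambda\alpha^2$, $\beta\le\sqrt{3c}$ and (10).

Also $\gamma|\Gamma(u)|\le\eta/4$. By (11), it follows that $\varsigma(-1)^j\Gamma(v)>0$. Thus every nonzero term of $\hat q_v=\rho\sum_j(-1)^j\hat\theta_j$ has the sign of $\Gamma(v)$, and $|\hat q_v|=\rho T$.

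Since $\Gamma(v)=-\omega_v\hat q_v+e_v$, this agreement of signs forces $|\hat q_v|\le C_1^2\epsilon$. Hence $T\le2C_1^2\epsilon$. The same bound is trivial if all these $\hat\theta_j$ vanish.

**Some noise coefficient is used.** If $\hat\theta_0\ne0$, it has the sign of $\Gamma(u)$. Lemma F.1(i) then gives $|\hat\theta_0|\le\gamma+\gamma T+C_1^2\epsilon$. In either case,
$$|\hat\theta_0|+T<1\le r.$$
By (11), some $\hat\theta_{s+l}$ is nonzero. Applying Lemma F.1(i) to $z_l$ yields $\eta\le C_1\epsilon$.

**The first entry is wrong.** We now have $|\Gamma(u)|\le C_1\epsilon$, so $|\gamma-\hat q_u|\le2C_1^2\epsilon$. Therefore
$$\hat\theta_0\ge\gamma-2C_1^2\epsilon-\gamma T\ge2\alpha-3C_1^2\epsilon>\alpha,$$
whereas $\theta_0^*=0$. ∎

## G Proof of Theorem 4.5

### G.1 The lower bound

In the sparse case, choose $s$ positions uniformly at random. In the low-rank case, choose $s$ whole rows uniformly at random. Fill the chosen positions with independent uniform signs, and scale so that $\|\Theta\|_{\mathrm F}=4\alpha$. Then $\mathcal R(\Theta)\le4\alpha\sqrt s\le r$, and $\mathbb E[\Theta^\top\Sigma\Theta]=16\alpha^2\bar\lambda$.

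Let $q$ be the largest prior mass of a Frobenius ball of radius $\alpha$. No such ball contains both $\Theta$ and $-\Theta$, so $q\le1/2$. If the ball contains a support point $\Theta'$, then every support point $\Theta$ in it satisfies $\langle\Theta,\Theta'\rangle\ge\frac78(4\alpha)^2$.

In the sparse case, this requires agreement on $j=\lceil7s/8\rceil$ nonzero entries. So
$$q\le\binom sj\Big(\frac s{2k}\Big)^j\le2^{0.55s}\Big(\frac s{2k}\Big)^{7s/8}\le e^{-H/5}.$$
In the low-rank case, it requires a sum of at most $sk_2$ independent signs to reach $7sk_2/8$. Hoeffding's inequality again gives $q\le e^{-H/5}$.

Let $P_\Theta$ be the distribution (1). All densities with respect to $\mathcal U$ are at most $e^b$, so
$$\mathrm{KL}(P_\Theta\|\mathcal U)=\int_0^1z\operatorname{Var}_{z\Theta}\big(\langle\Theta,\varphi\rangle\big)\,dz\le\tfrac12e^b\,\Theta^\top\Sigma\Theta.$$
A successful estimator is within $\alpha$ of $\Theta$ with probability at least $2/3$. If the data are replaced by independent samples from $\mathcal U$, this probability is at most $q$. The data processing inequality gives
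$$8e^bn\alpha^2\bar\lambda\ge\mathrm{KL}\big(\mathrm{Ber}(\tfrac23)\,\|\,\mathrm{Ber}(q)\big)\ge\max\Big\{0.05,\ \tfrac23\log\tfrac1q-\log2\Big\}\ge cH.$$

### G.2 The upper bound

Let $\mathcal V$ be a finite set of matrices of unit Frobenius norm. Run Algorithm 1 for each $V\in\mathcal V$ with $\delta=1/(10|\mathcal V|)$. Choose $\hat\Theta\in\Lambda$ to minimize $\max_V|\langle V,\hat\Theta\rangle-\hat\psi(V)|$. By Theorem 4.3, with probability $0.9$ the error $\Delta=\hat\Theta-\Theta^*$ satisfies
$$\max_{V\in\mathcal V}|\langle V,\Delta\rangle|\le C\sqrt{\frac{\kappa^2+\log|\mathcal V|}{\lambda n}}.\tag{12}$$
A $1/2$-net of the unit sphere shows that $O(k/(\lambda\alpha^2))$ samples suffice for every norm. For the two structured cases we use smaller nets.

Let $\|\Delta\|_{(s)}$ be the Euclidean norm of the $s$ largest absolute entries (sparse case) or singular values (low-rank case).

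* In the sparse case, take $1/2$-nets of the spheres of all $s$-dimensional coordinate subspaces. Then $|\mathcal V|\le\binom ks5^s$ and $\|\Delta\|_{(s)}\le2\max_V|\langle V,\Delta\rangle|$.
* In the low-rank case, take the matrices $uv^\top$ with $u$ and $v$ in $1/4$-nets of their spheres. Then $|\mathcal V|\le9^{k_1+k_2}$ and $\|\Delta\|_{(s)}\le2\sqrt s\max_V|\langle V,\Delta\rangle|$.

Since $\kappa^2\le2\log(2k)$, in both cases (12) gives $\|\Delta\|_{(s)}\le C\sqrt{H/(\lambda n)}$. The remaining absolute entries, or singular values, are each at most $\|\Delta\|_{(s)}/\sqrt s$ and sum to at most $2r$. Hence
$$\|\Delta\|_{\mathrm F}^2\le\|\Delta\|_{(s)}^2+2r\|\Delta\|_{(s)}/\sqrt s.$$
If $s<s_0$, none remain and the second term can be dropped. Otherwise $r/\sqrt s\le6\alpha$. In either case $n\ge CH/(\lambda\alpha^2)$ suffices.

### G.3 Polynomial-time estimators

If $\hat\Theta$ is the Euclidean projection of a matrix $\tilde\Theta$ onto $\Lambda$, then
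$$\|\hat\Theta-\Theta^*\|_{\mathrm F}^2\le\langle\tilde\Theta-\Theta^*,\hat\Theta-\Theta^*\rangle\le2r\,\mathcal R^*(\tilde\Theta-\Theta^*).\tag{13}$$
In the sparse case, run Algorithm 1 on each entry. With probability $0.9$, this gives $\|\tilde\Theta-\Theta^*\|_{\max}\le C\sqrt{\log k/(\lambda n)}$, and (13) proves the claim.

In the low-rank case, it suffices to achieve spectral error $C\sigma\sqrt{\log k/n}$, where $\sigma^2=k_2/\lambda$. We do this with a matrix-valued weight.

**The weight.** Let $G_0(x)$ be $\Sigma^{-1}\varphi(x)$ reshaped as a $k_1\times k_2$ matrix, and let
$$G=\begin{pmatrix}0&G_0\\G_0^\top&0\end{pmatrix}.$$
By (3), $\mathbb E_{\mathcal U}[G_0h^*]=\Theta^*$. For a unit vector $u$, we have $\mathbb E_{\mathcal U}\|G_0^\top u\|_2^2=\sum_j\sigma^2_{ue_j^\top}\le k_2/\lambda$. The same argument applies to $G_0^\top G_0$, so $\|\mathbb E_{\mathcal U}G^2\|\le\sigma^2$.

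Put $\tau=\sigma\sqrt{n/\log k}$. Obtain $W\succeq0$ by applying $z\mapsto\min(z_+,\tau)$ to the eigenvalues of $G$, and obtain $W'$ from $-G$ in the same way.

Conjugation by $\operatorname{diag}(I,-I)$ sends $G$ to $-G$, and so it sends $W$ to $W'$. The upper right block of $W-W'$ is therefore twice that of $W$. Also,
$$-G^2/\tau\preceq G-(W-W')\preceq G^2/\tau.$$
Hence twice the upper right block of $M:=\mathbb E_{\mathcal U}[Wh^*]$ is within $2b\sigma^2/\tau=2b\sigma\sqrt{\log k/n}$ of $\Theta^*$ in spectral norm. It remains to estimate $M$.

**A primal–dual program.** Let $L(h)$ be (4) with the weight $W$. For $y\in[e^{-b},e^{2b}]^n$, define
$$\nu_y(f)=\frac1n\sum_ty_tf(x^{(t)})-\mathbb E_{\mathcal U}f,\qquad D(y)=\frac1n\sum_t(y_t-y_t\log y_t)W(x^{(t)})-\mathbb E_{\mathcal U}W,$$
$$\beta(y)=b\|\nu_y(W)\|+r\|\nu_y(W\otimes\varphi)\|.$$
Let $(\hat h,\hat y)$ minimize
$$\lambda_{\max}\big(L(h)-D(y)\big)+\beta(y)\tag{14}$$
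over $h\in\mathcal H$ and these $y$. The objective is convex because $W\succeq0$.

For unit vectors $u$ and $v$,
$$\nu_y(W\,u^\top\varphi v)=(I\otimes u^\top)\,\nu_y(W\otimes\varphi)\,(I\otimes v).$$
The singular value decomposition of $\Theta$ then gives $\|\nu_y(Wh)\|\le\beta(y)$ for all $h\in\mathcal H$. The tangent inequality $e^{-h}\ge y_t(1-\log y_t-h)$ yields
$$L(h)\succeq D(y)-\nu_y(Wh)\succeq D(y)-\beta(y)I\quad\text{for all }h,y.\tag{15}$$

The first relation in (15) is an equality at $h^*$ and $y_t^*=e^{-h^*(x^{(t)})}$. So, with $\beta^*=\beta(y^*)$, the minimum of (14) is at most $2\beta^*$. Applying (15) twice gives
$$L(\hat h)\preceq D(\hat y)+(2\beta^*-\beta(\hat y))I\preceq L(h^*)+2\beta^*I,$$
$$L(\hat h)\succeq D(y^*)-\beta^*I\succeq L(h^*)-2\beta^*I.$$
Since $L(h^*)=M+\nu_{y^*}(W)$, we conclude that
$$\|L(\hat h)-M\|\le2\beta^*+\|\nu_{y^*}(W)\|.\tag{16}$$

**Concentration.** The matrix $X=e^{-h^*}W\otimes\varphi$ has $\|X\|\le e^{2b}\tau d$. Moreover,
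$$\mathbb EXX^\top\preceq e^{2b}d^2\,\mathbb E_{\mathcal U}[W^2]\otimes I\preceq e^{2b}d^2\sigma^2I,$$
and likewise for $\mathbb EX^\top X$. Apply Fact A.2 to $X$ and to $e^{-h^*}W$. The right side of (16) then has expectation at most $C\sigma\sqrt{\log k/n}$. By Markov's inequality, the same bound holds with probability $0.9$ after enlarging $C$.

Take $\tilde\Theta$ to be twice the upper right block of $L(\hat h)$. Then (13) gives the stated sample size.

**Running time.** An $\epsilon$-optimal solution of (14) adds at most $\epsilon$ to (16). The projected subgradient method finds one in polynomial time. The integrals are handled as in Appendix B, since clipping eigenvalues is $1$-Lipschitz in Frobenius norm. ∎
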